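# Discrete Random Sets: The Inverse Problem by Erasing One Pixel, with Likelihood Bounds for the Boolean Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sidiropoulos, Baras and Berenstein showed that the law of a random subset of a finite window can be recovered from its generating functional by an explicit formula. We prove their theorem in full by erasing one pixel. The statement serves as its own induction hypothesis, so no inversion lemma, cancellation identity or expectation is needed. The one-pixel recursion is classical, and our contribution is the economy of its use. For the discrete Boolean model with constant intensity and a fixed grain, we also give a short proof of their likelihood bounds, by way of an upper bound that never exceeds theirs.

**Keywords:** Discrete Random Sets, Generating Functional, Möbius Inversion, Boolean Model

## 1 Introduction

A random binary image can be specified by the probability of each picture, or by the probability that each test set is left blank. The second description is the convenient one for germ-grain models, while likelihood methods require the first. The main theorem of Sidiropoulos, Baras and Berenstein [9, Theorem 1] (see also [10]) converts the second into the first.

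The theorem is a form of inclusion-exclusion, and short proofs are known. The usual ones establish a special case and transfer it by linearity, or else work with a more general functional. Neither detour is necessary, because erasing a pixel reduces the theorem to two smaller instances of itself. We first give this proof and compare it with the known ones. We then turn to the likelihood bounds of [9, Proposition 1], which can be obtained without any inversion.

## 2 Discrete random set fundamentals

**Definition 1** Let $B$ be a finite set, and let $\Sigma(B)$ be its power set. A **discrete random set (DRS)** on $B$ is a random variable $X$ with values in $\Sigma(B)$, all subsets of $\Sigma(B)$ being measurable. Its law is denoted by $P_X$.

In [9], $B$ is a bounded subset of $\mathbb Z^2$ containing the origin. We allow any finite set, including the empty one, and write $K^c=B\setminus K$.

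**Definition 2** The **generating functional** of $X$ is
$$Q_X(K)=P(X\cap K=\emptyset),\qquad K\subseteq B.$$

**Theorem 1** *For every finite set $B$, every DRS $X$ on $B$, and every $K\subseteq B$,*
$$P(X=K)=\sum_{C\subseteq K}(-1)^{|C|}\,Q_X(K^c\cup C). \tag{1}$$
*Hence $Q_X$ determines $P_X$, through $P_X(A)=\sum_{K\in A}P(X=K)$ for all $A\subseteq\Sigma(B)$.*

**Proof:** We use induction on $|K|$, for all $B$ and $X$ at once. For $K=\emptyset$, (1) says that $P(X=\emptyset)=Q_X(B)$, which holds by definition.

Otherwise, erase a pixel $z\in K$: put $J=K\setminus\{z\}$ and $Y=X\setminus\{z\}$, a DRS on $B\setminus\{z\}$. Since $Y=J$ exactly when $X=K$ or $X=J$,
$$P(X=K)=P(Y=J)-P(X=J). \tag{2}$$
The complement of $J$ is $K^c$ in $B\setminus\{z\}$, and $K^c\cup\{z\}$ in $B$. Also $Q_Y=Q_X$ on subsets of $B\setminus\{z\}$. By induction, the right side of (2) is therefore
$$\sum_{C\subseteq J}(-1)^{|C|}Q_X(K^c\cup C)\;-\;\sum_{C\subseteq J}(-1)^{|C|}Q_X(K^c\cup C\cup\{z\}).$$
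These are the terms of (1) indexed by the subsets of $K$ without $z$ and with $z$, respectively. The last assertion is additivity of $P_X$. $\square$

The uniqueness statement goes back to Choquet [1], Kendall [5] and Matheron [7]. Formula (1) is Möbius inversion on a Boolean lattice [8], and it also appears for binary random vectors in [2, Proposition 6]. We know of three standard routes to it.

*Substitution and cancellation.* One writes $Q_X$ as a sum of point probabilities, substitutes into (1), interchanges the two sums, and applies
$$\sum_{C\subseteq S}(-1)^{|C|}=0\qquad(S\ne\emptyset). \tag{3}$$
This is the route of [9], and it remains the one in recent accounts such as [4]. Identity (3) comes from the binomial theorem or from a sign-reversing involution [3, Section 6.2].

*Indicator functions.* This textbook argument is the shortest we know. With $\xi_z=\mathbf 1\{z\notin X\}$, one factors $\mathbf 1\{X=K\}$ as $\prod_{z\notin K}\xi_z\prod_{z\in K}(1-\xi_z)$ and expands by means of
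$$\prod_{z\in K}(1-t_z)=\sum_{C\subseteq K}(-1)^{|C|}\prod_{z\in C}t_z. \tag{4}$$
One then identifies each monomial as the indicator of an avoidance event and takes expectations.

*Successive differences.* Following [1, 7], one introduces the probability that $X$ misses one set and hits each of several others. This is identified with an iterated difference of $Q_X$, which is expanded and then specialized to singletons. See [6] for finite lattices.

The third route is the closest to ours, and (2) is an instance of its recursion. Drton and Richardson also use (2), with induction on the number of occupied sites, to prove a factorization criterion [2, Theorem 8]. For (1) itself they cite the Möbius inversion lemma. We claim no novelty for (2), or for proving inclusion-exclusion by induction.

The saving can be described exactly. Identities (3) and (4) are themselves special cases of (1): take $X\equiv\emptyset$ for (3), and take $B=K$ with independent pixels, blank with probabilities $t_z$, for (4). The first two routes thus prove a special case and then need a second argument to transfer it to $X$. Our proof is the induction that would establish (4), carried out directly on (1), so the transfer disappears. Compared with the third route, letting the window shrink removes the auxiliary functional and the difference operators. What remains is additivity for two disjoint events and the splitting of one sum. No term is ever cancelled.

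This is the sense in which the proof is simpler: written out from the definitions, it has fewer ingredients. For a reader who takes (4) and linearity of expectation for granted, the indicator argument still occupies less space, and we do not claim to improve on that length.

**Remark:** The proof uses neither positivity nor total mass one, so it applies to arbitrary real weights $u$ on $\Sigma(B)$. The linear map $u\mapsto v$, where $v(K)=\sum_{S\subseteq K^c}u(S)$, is therefore injective, and hence bijective by dimension. Both halves of [9, Lemma 1] thus follow as a corollary.

## 3 The discrete Boolean model with a fixed grain

Let $B\subset\mathbb Z^2$ be finite, let $H\subset\mathbb Z^2$ be a finite set containing the origin, and put $H^s=\{-h\mid h\in H\}$. As in [9], dilations are restricted to the window:
$$S\oplus H=\{s+h\mid s\in S,\ h\in H\}\cap B.$$

**Definition 3** Let $\Psi$ contain each point of $B$ independently with probability $1-q$. The **Boolean model with constant intensity and fixed grain $H$** is $X=\Psi\oplus H$. A set $K$ is **realizable** if $K=S\oplus H$ for some $S\subseteq B$.

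For $S,K\subseteq B$, both sides of
$$(S\oplus H)\cap K=\emptyset\iff S\cap(K\oplus H^s)=\emptyset \tag{5}$$
say that $s+h\notin K$ for all $s\in S$ and $h\in H$. Hence $Q_X(K)=q^{|K\oplus H^s|}$, and Theorem 1 gives
$$P(X=K)=\sum_{C\subseteq K}(-1)^{|C|}q^{|(K^c\cup C)\oplus H^s|}.$$

## 4 Statistical inference of the intensity

The last sum has $2^{|K|}$ terms, so bounds on it are needed. In [9], the upper bound is found by estimating its even and odd terms separately, and unimodality is deduced from Descartes's rule of signs. It is easier to look at the germs directly.

Fix a realizable $K\neq\emptyset,B$, and put
$$n=|B|,\quad k=|K|,\quad c=n-k,\quad a=|K^c\oplus H^s|,\quad d=a+|K\oplus H^s|.$$
The bounds of [9] are
$$L(q)=q^a(1-q)^{n-a},\qquad U(q)=\tfrac12q^c\left[(1+q)^k+(1-q)^k\right]-2^{k-1}q^d.$$
We add $V(q)=q^a-q^n$.

**Proposition 1** *For the model of Definition 3, every realizable $K\ne\emptyset,B$, and every $q\in[0,1]$,*
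$$L(q)\le P(X=K)\le V(q)\le U(q).$$
*The three polynomials vanish at $0$ and $1$, and are positive and unimodal on $(0,1)$. The modes of $L$ and $V$ are $a/n$ and $(a/n)^{1/(n-a)}$, respectively.*

**Proof:** Let $M=(K^c\oplus H^s)^c$, so that $|M|=n-a$. By (5), $S\oplus H\subseteq K$ if and only if $S\subseteq M$. Since $K$ is realizable and nonempty, it follows that $M\oplus H=K$ and $M\ne\emptyset$. Thus
$$\{\Psi=M\}\subseteq\{X=K\}\subseteq\{\emptyset\ne\Psi\subseteq M\}.$$
The outer events have probabilities $L(q)$ and $V(q)$. (The left inclusion is the argument of [9].)

Since $H$ contains the origin, $1\le c\le a<n\le d$. By the binomial theorem,
$$U(q)=\sum_{\substack{0\le i\le k\\ i\text{ even}}}\binom ki\left(q^{c+i}-q^d\right).$$
Every term is nonnegative because $c+i\le n\le d$. The term $i=0$ alone is $q^c-q^d\ge V(q)$.

The endpoint values are immediate, and positivity follows from that of $L$. The derivatives
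$$L'(q)=q^{a-1}(1-q)^{n-a-1}(a-nq),\qquad V'(q)=q^{a-1}(a-nq^{n-a})$$
give the unimodality and the modes of $L$ and $V$. Finally,
$$q^{1-d}U'(q)=\sum_{\substack{0\le i\le k\\ i\text{ even}}}\binom ki\left((c+i)\,q^{c+i-d}-d\right)$$
is strictly decreasing on $(0,1)$, since every term is nonincreasing and the term $i=0$ is strictly decreasing. It has a zero there by Rolle's theorem, so $U$ is unimodal. $\square$

**Remark:** Every maximum likelihood estimate of $q$ lies in the interval $\{q\in[0,1]\mid V(q)\ge L(a/n)\}$. This interval is contained in the feasible region of [9], which is defined in the same way with $U$ in place of $V$. The comparison is with [9] only; we have not checked it against the full text of the journal version [10].

## 5 Conclusions

On any finite window, the reconstruction formula follows from one observation: a picture with one pixel erased has two possible completions. The resulting induction needs no preliminary lemma. For the Boolean model with constant intensity and a fixed grain, two inclusions between events lead to the likelihood bounds of [9], together with an upper bound that is at least as tight and whose mode is explicit.

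## References

[1] G. Choquet. Theory of capacities. *Annales de l'Institut Fourier*, 5:131–295, 1953–54.

[2] M. Drton and T.S. Richardson. Binary models for marginal independence. *Journal of the Royal Statistical Society, Series B*, 70:287–309, 2008. Numbering follows arXiv:0707.3794.

[3] D. Grinberg. *An Introduction to Algebraic Combinatorics*. arXiv:2506.00738, 2025.

[4] H. Hartmann. Discrete Faà di Bruno via Möbius inversion. arXiv:2607.07742, 2026.

[5] D.G. Kendall. Foundations of a theory of random sets. In E.F. Harding and D.G. Kendall, editors, *Stochastic Geometry*, pages 322–376. Wiley, London, 1974.

[6] M. Machida. Capacities on a finite lattice. arXiv:1105.1395, 2011.

[7] G. Matheron. *Random Sets and Integral Geometry*. Wiley, New York, 1975.

[8] G.-C. Rota. On the foundations of combinatorial theory I. Theory of Möbius functions. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 2:340–368, 1964.

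[9] N.D. Sidiropoulos, J.S. Baras, and C.A. Berenstein. Discrete random sets: an inverse problem, plus tools for the statistical inference of the discrete Boolean model. In *Image Algebra and Morphological Image Processing III*, Proc. SPIE 1769, pages 32–43, 1992.

[10] N.D. Sidiropoulos, J.S. Baras, and C.A. Berenstein. Algebraic analysis of the generating functional for discrete random sets and statistical inference for intensity in the discrete Boolean random-set model. *Journal of Mathematical Imaging and Vision*, 4(3):273–290, 1994.
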